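\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mb}{\bm}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{An Elementary Analysis of Max-Linear Regression\\ by Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of $k$ vectors in $\R^p$ from $n$ noisy values of the maximum of the corresponding linear forms at standard Gaussian points. Kim, Bahmani, and Lee proved that anchored regression, a linear program built from an initial estimate, is stable under adversarial noise. Their proof controls two empirical processes by Dudley's inequality and Maurey's entropy estimates. We give a short, self-contained proof that uses no chaining, covering numbers, or contraction principle. The problem reduces to a lower bound on one sublinear function per component. A scalar Chernoff bound shows that this function is close to its mean outside a set of small volume, and subadditivity then gives the lower bound everywhere. The argument yields the same error bound with explicit constants, and it removes the factor $\log^3p\log^5k$ from the sample complexity. As a separate consequence, a sharper scalar estimate reduces the sample complexity for equally likely components from order $k^4p$, up to logarithms, to order $k(p+\log k)$.
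\end{abstract}

\begin{IEEEkeywords}
anchored regression, max-linear model, sublinear functions, sample complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{e} study the recovery of a vector $\mb\beta_\star=[\mb\beta_{\star,1};\dots;\mb\beta_{\star,k}]\in\R^{kp}$ from the \emph{max-linear} observations
\begin{equation}
y_i=f_i(\mb\beta_\star)+w_i,\qquad f_i(\mb\beta):=\max_{j\in[k]}\,\langle\mb x_i,\mb\beta_j\rangle,\qquad i\in[n].
\end{equation}
Here $[n]=\{1,\dots,n\}$, and the covariates $\mb x_1,\dots,\mb x_n$ are independent copies of $\mb g\sim\mathrm{Normal}(\mb 0,\mb I_p)$. The noise $\mb w\in\R^n$ is arbitrary and may depend on the covariates. Kim, Bahmani, and Lee \cite[Theorem~1]{KBL} bounded the error of a convex estimator for this problem. Our purpose is to give a simpler proof of their theorem.

\subsection{Convex estimator}

Write $t_+=\max(t,0)$. For an anchor $\mb\theta\in\R^{kp}$ and a tolerance $\eta\ge0$, \emph{anchored regression} solves
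\begin{equation}
\label{eq:AR}
\mathop{\mathrm{maximize}}_{\mb\beta}\ \langle\mb\theta,\mb\beta\rangle
\qquad\text{subject to}\qquad
\frac1n\sum_{i=1}^n\bigl(f_i(\mb\beta)-y_i\bigr)_+\le\eta .
\end{equation}
The constraint limits how far the model may overshoot the data, while the objective discourages undershooting.

\subsection{Background and motivation}

Anchors were introduced for phase retrieval in \cite{BR17,GS}. Bahmani and Romberg \cite{BR19} extended the method to general convex equations and analyzed it through Rademacher complexity and the small-ball method. Closest to us in aim are Hand and Voroninski \cite{HV}, who gave an elementary proof for noiseless real phase retrieval using nets and singular value estimates. Guarantees for nonconvex max-affine estimators appear in \cite{GPGR,KL}.

To our knowledge, the only available proof of \cite[Theorem~1]{KBL} is the original one. It bounds two processes indexed by the unit ball of a mixed $\ell_1(\ell_2)$ norm on $\R^{kp}$. To do so, it combines a sub-Gaussian maximal inequality, Dudley's inequality, and an entropy estimate from Maurey's empirical method. A lemma from \cite{GPGR} controls the effect of the initial error.

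\subsection{Contributions}

We keep the deterministic reduction of \cite{KBL} and a version of its small-ball estimate, and we replace all of its empirical process theory by the volume argument in Lemma~\ref{lem:vol}. Two observations make this possible. First, the constraint and the objective combine into a sum of $k$ sublinear functions on $\R^p$, which can be treated one at a time. Second, the mean of each function is comparable to a norm, and in that norm only constant accuracy is needed.

Both steps draw on classical ideas. Working in the $L_1$ norm of the sampling distribution comes from the empirical method of Schechtman \cite{Sch} and of Bourgain, Lindenstrauss, and Milman \cite{BLM}. Writing an arbitrary point as a difference of two points of a large set is the argument of Steinhaus \cite{Ste}; it is also familiar from the self-correction of linear functions \cite{BLR}. No result of these papers is needed below.

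\section{Accuracy of the Convex Estimator}

Let $\tilde{\mb\beta}=[\tilde{\mb\beta}_1;\dots;\tilde{\mb\beta}_k]$ be an initial estimate. The $j$th component is maximal on the cone
\[
\mc C_j:=\{\mb x:\langle\mb x,\mb\beta_{\star,j}-\mb\beta_{\star,l}\rangle\ge0\ \ \forall l\ne j\},
\]
and $\tilde{\mc C}_j$ denotes the corresponding cone for $\tilde{\mb\beta}$. As in \cite{KBL}, the anchor $\mb\theta=[\mb\theta_1;\dots;\mb\theta_k]$ is given by
\begin{equation}
\label{eq:anchor}
\mb\theta_j=\frac1{2n}\sum_{i=1}^n\one_{\tilde{\mc C}_j}(\mb x_i)\,\mb x_i .
\end{equation}
The $\mb\beta_{\star,j}$ are distinct and $\pi_{\min}:=\min_j\P\{\mb g\in\mc C_j\}$ is positive. We measure the initial error by
\[
r:=\max_{j\ne l}\frac{\|(\tilde{\mb\beta}_j-\tilde{\mb\beta}_l)-(\mb\beta_{\star,j}-\mb\beta_{\star,l})\|_2}{\|\mb\beta_{\star,j}-\mb\beta_{\star,l}\|_2},
\qquad
q:=\max_{j}\P\{\mb g\in\mc C_j\triangle\tilde{\mc C}_j\},
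\]
with $r=0$ if $k=1$, and we set
\[
a:=\sqrt{\frac{\pi}{32}}\,\pi_{\min}^2,\qquad \zeta:=a-2\sqrt q .
\]
This $\zeta$ is the parameter of \cite[Theorem~1]{KBL}.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and let $\mb\theta$ be given by \eqref{eq:anchor}, where $\tilde{\mb\beta}$ is independent of the covariates. Suppose that
\begin{equation}
\label{eq:init}
r\le\frac{\pi_{\min}^4}{32k}
\end{equation}
and
\begin{equation}
\label{eq:n}
n\ge2^{16}a^{-2}\bigl(p+\log(k/\delta)\bigr).
\end{equation}
Then $0<\zeta\le a$, and the following holds with probability at least $1-\delta$. For every $\mb w\in\R^n$ and every $\eta$ that makes $\mb\beta_\star$ feasible, that is,
\begin{equation}
\label{eq:eta}
\eta\ge\frac1n\sum_{i=1}^n(-w_i)_+,
\end{equation}
the program \eqref{eq:AR} has a solution, and every solution $\hat{\mb\beta}$ satisfies
\begin{equation}
\label{eq:err}
\sum_{j=1}^k\|\hat{\mb\beta}_j-\mb\beta_{\star,j}\|_2
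\le\frac2a\Bigl(\eta+\frac1n\sum_{i=1}^n(w_i)_+\Bigr)
\le\frac2\zeta\Bigl(\eta+\frac1n\sum_{i=1}^n(w_i)_+\Bigr).
\end{equation}
\end{theorem}

\subsection{Comparison with the original statement}

The conclusion of \cite[Theorem~1]{KBL} is the bound with $2/\zeta$ in \eqref{eq:err}. It is stated under the conditions
\[
r\le\min\Bigl(0.1,\ \frac{c\pi_{\min}^4}{2k}\log^{-1/2}\frac{k}{c\pi_{\min}^4}\Bigr),
\qquad
n\ge4C\zeta^{-2}\bigl(p\log^3p\log^5k+\log(1/\delta)\log k\bigr)
\]
for some absolute constants $c,C>0$. With $c=1/16$, the first condition implies \eqref{eq:init}. With $C=2^{19}$, the second implies \eqref{eq:n}, because $0<\zeta\le a$ and $p+\log k\le2p\log k\le27p\log^3p\log^5k$ for $p,k\ge2$. (If $p=1$ or $k=1$, the vanishing logarithms must be read as positive constants, and the implication again holds.) Thus Theorem~\ref{thm:main} contains the result of \cite{KBL}.

One hypothesis needs a comment. The statement in \cite{KBL} asks only that the feasible set be nonempty. The proof there uses the feasibility of $\mb\beta_\star$, and \eqref{eq:eta} is displayed directly after the statement. The hypothesis has to be understood in this way, since the literal version is false.

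\begin{exmp}
Let $k=2$, let $\mb\beta_{\star,1}=-\mb\beta_{\star,2}$ be a unit vector, and take $\tilde{\mb\beta}=\mb\beta_\star$, $\eta=0$, and $\mb w=(-t,0,\dots,0)$ with $t>0$ small. For any $n$, all $y_i$ are nonnegative with probability at least $1-t$, and then $\mb 0$ is feasible. The linear program has a solution, since its objective is at most $\frac1{2n}\sum_iy_i$. The right-hand side of \eqref{eq:err} is zero, but $\hat{\mb\beta}\ne\mb\beta_\star$ because $\mb\beta_\star$ is infeasible.
\end{exmp}

When the feasible set is merely nonempty, our proof still gives \eqref{eq:general} below, which has one additional term.

\section{Proof of Theorem~\ref{thm:main}}

We first reduce the theorem to a lower bound on $k$ random functions. We then estimate their means and pass from the means to the functions. By independence, we may treat $\tilde{\mb\beta}$ as fixed. For $j\in[k]$ and $\mb u\in\R^p$, define
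\[
\psi_j(\mb x,\mb u):=2\cdot\one_{\mc C_j}(\mb x)\langle\mb x,\mb u\rangle_+-\one_{\tilde{\mc C}_j}(\mb x)\langle\mb x,\mb u\rangle,
\qquad
H_j(\mb u):=\frac1n\sum_{i=1}^n\psi_j(\mb x_i,\mb u).
\]
Each $H_j$ is \emph{sublinear}, that is, subadditive and positively homogeneous.

\begin{prop}
\label{prop:det}
Suppose that each $\mb x_i$ lies in exactly one $\mc C_j$, and that $H_j(\mb u)\ge a\|\mb u\|_2$ for all $j$ and $\mb u$. Then, for any $\mb w$ and $\eta$, every feasible point $\mb\beta$ of \eqref{eq:AR} satisfies
\begin{equation}
\label{eq:general}
\frac a2\sum_{j=1}^k\|\mb\beta_j-\mb\beta_{\star,j}\|_2
\le\eta+\frac1n\sum_{i=1}^n(w_i)_+-\langle\mb\theta,\mb\beta-\mb\beta_\star\rangle .
\end{equation}
\end{prop}

\begin{IEEEproof}
Let $\mb z=\mb\beta-\mb\beta_\star$. If $\mb x_i\in\mc C_j$, then $\langle\mb x_i,\mb z_j\rangle\le f_i(\mb\beta)-f_i(\mb\beta_\star)=(f_i(\mb\beta)-y_i)+w_i$. Taking positive parts and averaging over $i$ gives
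\[
\frac12\sum_{j=1}^kH_j(\mb z_j)+\langle\mb\theta,\mb z\rangle
=\frac1n\sum_{i=1}^n\sum_{j=1}^k\one_{\mc C_j}(\mb x_i)\langle\mb x_i,\mb z_j\rangle_+
\le\eta+\frac1n\sum_{i=1}^n(w_i)_+ .
\]
Now use $H_j(\mb z_j)\ge a\|\mb z_j\|_2$.
\end{IEEEproof}

Next we compare the mean of $H_j$ with the norm $N_j(\mb u):=\E\,\one_{\mc C_j}(\mb g)|\langle\mb g,\mb u\rangle|$.

\begin{lem}
\label{lem:mean}
Under \eqref{eq:init}, we have $2\sqrt q<a$, and for all $j$ and $\mb u$,
\[
N_j(\mb u)\ge2a\|\mb u\|_2,\qquad \tfrac34N_j(\mb u)\le\E H_j(\mb u)\le\tfrac54N_j(\mb u).
\]
\end{lem}

\begin{IEEEproof}
The cones $\mc C_j$ and $\tilde{\mc C}_j$ are intersections of $k-1$ half-spaces. The normals of two corresponding half-spaces make an angle $\alpha\le\arcsin r\le\pi r/2$. By rotation invariance, $\mb g$ lies in exactly one of the two with probability $\alpha/\pi$. Hence $q\le kr/2\le\pi_{\min}^4/64$, and $2\sqrt q\le\pi_{\min}^2/4<a$.

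Let $\|\mb u\|_2=1$. The density of $|\langle\mb g,\mb u\rangle|$ is at most $\sqrt{2/\pi}$, so
\[
N_j(\mb u)=\int_0^\infty\P\{\mb g\in\mc C_j,\ |\langle\mb g,\mb u\rangle|>t\}\,dt
\ge\int_0^\infty\bigl(\pi_{\min}-t\sqrt{2/\pi}\bigr)_+\,dt=2a .
\]
Finally, the identity $2t_+=|t|+t$ and the Cauchy--Schwarz inequality give
\[
|\E H_j(\mb u)-N_j(\mb u)|
=\bigl|\E\,(\one_{\mc C_j}-\one_{\tilde{\mc C}_j})(\mb g)\,\langle\mb g,\mb u\rangle\bigr|
\le\sqrt q\le\frac a2\le\frac{N_j(\mb u)}4 .
\]
The claims for general $\mb u$ follow by homogeneity.
\end{IEEEproof}

The following lemma turns concentration at individual points into a lower bound at all points.

\begin{lem}
\label{lem:vol}
Let $N$ be a norm on $\R^p$, and let $H$ be a jointly measurable random sublinear function with $\frac34N\le\E H\le\frac54N$. Suppose that
\[
\P\bigl\{|H(\mb v)-\E H(\mb v)|>\tfrac1{16}\bigr\}\le\epsilon\qquad\text{whenever }N(\mb v)\le2 .
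\]
Then, with probability at least $1-2\cdot32^p\epsilon$, we have $H(\mb u)\ge\frac12N(\mb u)$ for all $\mb u\in\R^p$.
\end{lem}

\begin{IEEEproof}
Consider a small ball and the random set of bad points,
\[
S:=\{\mb v:N(\mb v)\le\tfrac1{16}\},\qquad
B:=\{\mb v:N(\mb v)\le2,\ |H(\mb v)-\E H(\mb v)|>\tfrac1{16}\}.
\]
By Fubini's theorem, $\E\vol(B)\le32^p\epsilon\vol(S)$. By Markov's inequality, $\vol(B)<\frac12\vol(S)$ with probability at least $1-2\cdot32^p\epsilon$.

On this event, take any $\mb u$ with $N(\mb u)=1$. The sets $B$ and $B-\mb u$ are too small to cover $S$, so there is $\mb v\in S$ such that neither $\mb v$ nor $\mb u+\mb v$ lies in $B$. Both points have norm at most $2$. By subadditivity,
\[
H(\mb u)\ge H(\mb u+\mb v)-H(\mb v)
\ge\Bigl(\frac34\cdot\frac{15}{16}-\frac1{16}\Bigr)-\Bigl(\frac54\cdot\frac1{16}+\frac1{16}\Bigr)=\frac12 .
\]
Homogeneity extends the bound to all $\mb u$.
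\end{IEEEproof}

It remains to find $\epsilon$ for $H=H_j$ and $N=N_j$. Fix $\mb v$ with $N_j(\mb v)\le2$, so that $\|\mb v\|_2\le1/a$ by Lemma~\ref{lem:mean}. Let $\xi=\psi_j(\mb g,\mb v)$ and let $\xi'$ be an independent copy. Jensen's inequality, the bound $e^{s+t}\le(e^{2s}+e^{2t})/2$, and $|\xi|\le2|\langle\mb g,\mb v\rangle|$ show that, for all $\lambda\in\R$,
\[
\E e^{\lambda(\xi-\E\xi)}\le\E e^{\lambda(\xi-\xi')}\le\E\cosh(2\lambda\xi)\le\E\cosh\bigl(4\lambda\langle\mb g,\mb v\rangle\bigr)\le e^{8\lambda^2/a^2}.
\]
Since $H_j(\mb v)$ is an average of $n$ independent copies of $\xi$, the Chernoff bound with $\lambda=\pm a^2/256$ yields
\begin{equation}
\label{eq:tail}
\P\bigl\{|H_j(\mb v)-\E H_j(\mb v)|>\tfrac1{16}\bigr\}\le2\exp(-na^2/2^{13}).
\end{equation}

By Lemmas~\ref{lem:mean} and \ref{lem:vol} and a union bound over $j$, we have $H_j(\mb u)\ge\frac12N_j(\mb u)\ge a\|\mb u\|_2$ for all $j$ and $\mb u$, except with probability at most
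\begin{equation}
\label{eq:union}
4k\cdot32^p\exp\bigl(-8(p+\log(k/\delta))\bigr)\le\delta,
\end{equation}
where we used \eqref{eq:n}. Since the $\mb\beta_{\star,j}$ are distinct, almost surely each $\mb x_i$ lies in exactly one $\mc C_j$. Neither event involves $\mb w$ or $\eta$, so Proposition~\ref{prop:det} applies to all $\mb w$ and $\eta$ at once.

Under \eqref{eq:eta}, the feasible points with $\langle\mb\theta,\mb\beta-\mb\beta_\star\rangle\ge0$ form a nonempty closed set, which is bounded by \eqref{eq:general}. Hence a solution exists. Every solution belongs to this set, so \eqref{eq:general} gives the first inequality in \eqref{eq:err}. The second holds because $0<\zeta\le a$ by Lemma~\ref{lem:mean}. Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\subsection{Tightness of the sample complexity}

The sample size entered the proof only through the scalar bound \eqref{eq:tail}. Sharpening that bound by means of the convexity of the cones gives the correct dependence on $\pi_{\min}$.

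\begin{prop}
\label{prop:sharp}
There is an absolute constant $C$ such that Theorem~\ref{thm:main} remains true with \eqref{eq:n} replaced by
\begin{equation}
\label{eq:sharp}
n\ge C\pi_{\min}^{-1}\bigl(p+\log(k/\delta)\bigr).
\end{equation}
Conversely, if $\mb w=\mb 0$ and $\eta=0$, then $\mb\beta_\star$ is the unique solution of \eqref{eq:AR} with probability at most $n\pi_{\min}/p$.
\end{prop}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\section{Discussion}

The stability of anchored regression for the max-linear model follows from sublinearity and concentration at a single point. The choice of norm in Lemma~\ref{lem:vol} matters. With Euclidean balls, the ratio of the two radii would be of order $1/a$ instead of $32$. This would cost a factor $\log(1/\pi_{\min})$, which the sample size in \cite{KBL} does not allow for.

When $\pi_{\min}$ is of order $1/k$, Proposition~\ref{prop:sharp} shows that order $k(p+\log k)$ observations suffice and order $kp$ are necessary. This is consistent with the experiments in \cite{KBL}, where the phase transition grew much more slowly than $k^4$. These counts exclude the observations needed to produce $\tilde{\mb\beta}$, and we do not claim that \eqref{eq:init} is sharp.

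\appendix[Proof of Proposition~\ref{prop:sharp}]

We use the moment form of Borell's lemma (\cite{Bor}; see \cite[Theorem~2.4.6]{BGVV}). There is an absolute constant $L\ge1$ such that, if $\mb Y$ has a log-concave density on $\R^p$, then
\[
\bigl(\E|\langle\mb Y,\mb v\rangle|^m\bigr)^{1/m}\le Lm\,\E|\langle\mb Y,\mb v\rangle|
\qquad\text{for all }\mb v\in\R^p,\ m\ge1 .
\]

Fix $j$ and $\mb v$ with $N_j(\mb v)\le2$, and let $\mc A$ be $\mc C_j$ or $\tilde{\mc C}_j$. Lemma~\ref{lem:mean} gives
\[
\mu:=\P\{\mb g\in\mc A\}\ge\pi_{\min}-q\ge\frac{\pi_{\min}}2,
\qquad
\E\,\one_{\mc A}(\mb g)|\langle\mb g,\mb v\rangle|\le N_j(\mb v)+\sqrt q\,\|\mb v\|_2\le3 .
\]
Since $\mc A$ is convex, $\mb g$ conditioned on $\mc A$ has a log-concave density. Therefore
\[
\E\,\one_{\mc A}(\mb g)|\langle\mb g,\mb v\rangle|^m
\le\mu\Bigl(\frac{3Lm}{\mu}\Bigr)^m
\le\frac{\pi_{\min}}2\Bigl(\frac{6Lm}{\pi_{\min}}\Bigr)^m .
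\]
The variable $\xi=\psi_j(\mb g,\mb v)$ vanishes unless $\mb g\in\mc C_j\cup\tilde{\mc C}_j$, and $|\xi|\le2|\langle\mb g,\mb v\rangle|$. Put $b=12eL$. Since $m^m\le e^mm!$, we obtain $\E|\xi|^m\le m!\,\pi_{\min}(b/\pi_{\min})^m$ for all integers $m\ge2$. For $\lambda=s\pi_{\min}/b$ with $|s|\le1/2$, the exponential series then gives
\[
\E e^{\lambda\xi}\le1+\lambda\E\xi+\pi_{\min}\sum_{m\ge2}|s|^m\le\exp\bigl(\lambda\E\xi+2\pi_{\min}s^2\bigr).
\]
The Chernoff bound with $s=\pm1/(64b)$ shows that the left-hand side of \eqref{eq:tail} is at most $2\exp\bigl(-n\pi_{\min}/(2^{11}b^2)\bigr)$. Under \eqref{eq:sharp} with $C=2^{14}b^2$, the failure probability is again bounded by \eqref{eq:union}. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

For the converse, choose $j$ with $\P\{\mb g\in\mc C_j\}=\pi_{\min}$. By Markov's inequality, $\mc C_j$ contains at least $p$ covariates with probability at most $n\pi_{\min}/p$. If it contains fewer, some $\mb u\ne\mb 0$ is orthogonal to all of them. At every other covariate, the $j$th component is strictly below the maximum. Hence, for small $t>0$, replacing $\mb\beta_{\star,j}$ by $\mb\beta_{\star,j}\pm t\mb u$ changes no $f_i$. Both perturbed points are feasible, and one of them has objective value at least $\langle\mb\theta,\mb\beta_\star\rangle$. Thus $\mb\beta_\star$ is not the unique solution.\hfill$\blacksquare$

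\end{document}
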